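\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\kl}{\mathrm{kl}}
\begin{document}

\title{Number of Conserved Quantities Needed for Decision-Making with Bounded Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tug-of-war dynamics chooses between two slot machines with bounded regret when the sum of their reward probabilities is known. We determine how far this extends to $M$ Bernoulli machines with a unique best one. For bounded regret on every instance, any player who is told real-analytic functions of the probabilities needs $M-1$ of them, and tug-of-war dynamics succeeds with the first $M-1$ power sums. For $M\ge3$, the corresponding number of symmetric functions is two if they are only smooth, and one if they are only continuous. We also treat independent uniform probabilities with $d$ known power sums, for strategies whose regret is subpolynomial on every instance. With probability tending to one as $M\to\infty$, the optimal coefficient of $\log T$ in the regret has order $\min\{M/\log M,\,M^2/d^4\}$ if $d\ll\sqrt M$, and bounded regret is possible if $d\gg\sqrt M$.
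\end{abstract}

\maketitle

A constraint obeyed by a physical system can do part of the work of a computation. When a total is fixed, measuring one part also measures the remainder. Kim, Aono, and Nameda used this observation to explain why a volume-conserving body is a good decision maker~\cite{kan}. With more than two parts, however, one total no longer determines what was left unmeasured. One may hope that a few well-chosen nonlinear quantities could take its place. In this Letter, we show that for analytic quantities this hope fails, whichever device or algorithm makes the decisions.

Consider $M\ge2$ slot machines, where each play of machine $k$ independently pays a coin with probability $P_k$. The vector $P$ lies in the set $\Theta$ of points of $(0,1)^M$ with a unique largest entry. When analyzing a given $P$, we usually number the machines so that $P_1>P_2\ge\dots\ge P_M$; the player does not know this order. In the multi-armed bandit problem (MBP), the loss after $T$ plays is the ``regret''
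\begin{equation}
R_T(P)=\sum_{k\ge2}\Delta_k\,E(N_k),\qquad \Delta_k=P_1-P_k,
\end{equation}
where $N_k$ counts the plays of machine $k$. A strategy is ``consistent'' if $R_T(P)=o(T^a)$ for all $a>0$ and $P\in\Theta$.

Without prior knowledge, the smallest regret of a consistent strategy is asymptotic to $\sum_{k\ge2}\Lambda_k\log T$, where
\begin{equation}
\Lambda_k=\Delta_k/\kl(P_k,P_1)
\end{equation}
and $\kl$ is the Bernoulli relative entropy. The lower bound is due to Lai and Robbins~\cite{lr85}, and the KL-UCB algorithm attains it~\cite{klucb}. By convexity, $\Lambda_2\ge\dots\ge\Lambda_M$. Bounded regret becomes possible if a value separating $P_1$ from $P_2$ is known~\cite{lr84,bpr}. When $P$ is known to lie in a prescribed set, Graves and Lai expressed the optimal coefficient of $\log T$ as an optimization problem~\cite{gl}, and Lattimore and Munos gave a criterion for bounded regret~\cite{lm}, extending Ref.~\cite{ata}. These works take the prior knowledge as given. To our knowledge, the number and degree of the constraints that it must contain have not been determined.

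In tug-of-war (TOW) dynamics~\cite{kan}, machine $k$ has the score $Q_k=N_k-(1+\omega)L_k$, where $L_k$ counts its failures. We omit the fluctuation, so a machine with the largest score is played. For two machines, Kim et al. set $\omega=\gamma/(2-\gamma)$ with $\gamma=P_1+P_2$ and derived a bounded regret in a Gaussian approximation. To find the best of $M$ machines, they let $\gamma$ be the sum of the two largest probabilities; an equivalent rule was studied by Tamatsukuri and Takahashi~\cite{tt}. The two prescriptions differ in kind. The first uses a polynomial total, whereas the second requires someone to have sorted the machines.

We therefore let the player know the value of a map $F:(0,1)^M\to\mathbb R^d$ at $P$. We call its components ``conserved quantities,'' because they confine $P$ to a level set. A strategy assigns an arbitrary bandit algorithm to each value of $F$. We call $F$ ``sufficient'' if some strategy has $\sup_TR_T(P)<\infty$ for every $P\in\Theta$. Such a strategy is automatically consistent. Our main lower bound is the following.

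\medskip\noindent{\bf Theorem 1.} {\it Let $d\le M-2$ and $\epsilon>0$, and let $F$ be real analytic near some point $(p,\dots,p)$ with $0<p<1$. There is a nonempty open set of instances $P_1>\dots>P_M$ on which every consistent strategy satisfies
\begin{equation}
\liminf_{T\to\infty}\sum_{k\in K}\frac{\Delta_kE(N_k)}{\log T}\ge(1-\epsilon)\min_{k\in K}\Lambda_k \label{eq:subset}
\end{equation}
for every set $K$ of $d+1$ inferior machines, and also}
\begin{equation}
\liminf_{T\to\infty}\frac{R_T(P)}{\log T}\ge(1-\epsilon)\sum_{k=d+2}^M\Lambda_k. \label{eq:total}
\end{equation}

On this set, $d$ analytic quantities are essentially worth no more than the disclosure of $P_2,\dots,P_{d+1}$, and we will see that this disclosure attains the sum in Eq.~(\ref{eq:total}). Analyticity cannot be weakened to smoothness.

\medskip\noindent{\bf Theorem 2.} {\it Let $M\ge3$. The least $d$ for which a sufficient, permutation-symmetric $F$ exists is given in Table~\ref{table:1}. In each case it is attained by TOW dynamics, with $\omega$ computed from $F$. The last entry is unchanged if symmetry is dropped.}

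\begin{table}[h]
\caption{Number of symmetric conserved quantities needed for bounded regret on all of $\Theta$, for $M\ge3$.}
\label{table:1}
\begin{tabular}{|c|c|}\hline\hline
Regularity of $F$ & Least $d$\\ \hline
continuous & $1$\\ \hline
$C^1$ or $C^\infty$ & $2$\\ \hline
real analytic or polynomial & $M-1$\\ \hline
\end{tabular}
\end{table}

The open set in Theorem 1 is thin. To treat typical instances, we consider the power sums
\begin{equation}
F=(\gamma_1,\dots,\gamma_d),\qquad \gamma_j=\sum_{k=1}^MP_k^j. \label{eq:power}
\end{equation}
They determine every symmetric polynomial of degree at most $d$. They also have a direct meaning: $\gamma_j/M$ is the chance that a randomly picked machine pays $j$ times in a row. Below, $T\to\infty$ is taken first, and ``with high probability'' refers to the draw of $P$ as $M\to\infty$.

\medskip\noindent{\bf Theorem 3.} {\it Let $F$ be given by Eq.~(\ref{eq:power}) with $d=d(M)\ge1$, and let the reward probabilities be independent and uniform on $(0,1)$. Put
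\begin{equation}
\Psi=\min\{M/\log M,\ M^2/d^4\}.
\end{equation}
There are absolute constants $c,C>0$ and consistent strategies, chosen independently of $P$, such that the following hold with high probability.

(a) If $d/\sqrt M\to0$, the chosen strategy has $\limsup_TR_T/\log T\le C\Psi$, and every consistent strategy has $\liminf_TR_T/\log T\ge c\Psi$.

(b) If $d/\sqrt M\to\infty$, the chosen strategy has bounded regret.}

\medskip\noindent{\bf Theorem 4.} {\it Let $F$ be given by Eq.~(\ref{eq:power}). Fix $0<P_2<P_1<1$ and define $\alpha>0$ by $\cosh\alpha=2P_1/P_2-1$. If $d\ge\alpha^{-1}\log(4M)$, one consistent strategy has bounded regret for all $P_3,\dots,P_M\in(0,P_2]$. If $M$ is large and $1\le d\le\alpha^{-1}(\log M-2\log\log M)$, then for some such $P_3,\dots,P_M$ every consistent strategy has $\liminf_TR_T/\log T>0$.}

\medskip
We use two known tools. The first is a change of measure~\cite{lr85,gl}. Suppose that $P,P'\in\Theta$ have different best machines and $F(P)=F(P')$. Then every consistent strategy obeys
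\begin{equation}
\liminf_{T\to\infty}\frac1{\log T}\sum_kE_P(N_k)\,\kl(P_k,P'_k)\ge1. \label{eq:change}
\end{equation}
Indeed, the same algorithm runs on both instances, so by Eq.~(6) of Ref.~\cite{gms} the sum is at least $\kl(E_P(N_1)/T,E_{P'}(N_1)/T)$. The first argument tends to $1$, and the second is $o(T^{a-1})$ for every $a>0$. In particular, if $P'_1=P_1$, the regret at $P$ is at least logarithmic.

The second tool is the UCB-S algorithm, run on the announced level set of $F$. By Theorems 2 and 3 of Ref.~\cite{lm}, its regret is $O(\log T)$ on every instance. Its regret at $P$ is bounded if, for some $\epsilon>0$, machine $1$ is uniquely best in every $P'$ of the level set with $|P'_1-P_1|<\epsilon$.

To prove Theorem 1, let us show that too few analytic quantities always leave a hidden scaling symmetry, which can reverse the sign of a gap. We work in the nested open sets
\[
U_\sigma=\{x:\ 0<x_M<1/\sigma,\ \ 0<x_k<x_{k+1}^{\sigma}\ \ (k<M)\}.
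\]
The argument is an elementary case of local monomialization (see Ref.~\cite{cutkosky} for the general theory). The sign reversal is modeled on the fan argument showing that an orthant in $\mathbb R^n$ cannot be described by fewer than $n$ strict polynomial inequalities~\cite{brocker}.

\medskip\noindent{\bf Lemma 1.} {\it Let $f_1,\dots,f_{M-1}$ be real analytic near $0\in\mathbb R^M$. There is a vector $\kappa\in\mathbb Z^M$ with an odd entry such that, for each real $s\ne0$ and all large $\sigma$, every $x\in U_\sigma$ has a partner $x'$ with
\begin{equation}
f_j(x')=f_j(x),\qquad x'_k=(1+o(1))\,s^{\kappa_k}x_k \label{eq:partner}
\end{equation}
for all $j,k$. Here $o(1)\to0$ uniformly in $x$ as $\sigma\to\infty$.}

\medskip
For the proof, write $x^b=\prod_kx_k^{b_k}$ and consider two kinds of substitution:
\begin{eqnarray}
&&x_M=z_M,\qquad x_k=z_k\,x_{k+1}^{\ell}\quad(k<M), \label{eq:sub1}\\
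&&x_k=z_k\,u_k(z)\quad(k\le M). \label{eq:sub2}
\end{eqnarray}
Here $\ell$ is a positive integer, and the letter $u$ denotes analytic functions equal to $1$ at the origin. Any finite composition has the form
\begin{equation}
x_k=z^{A_k}u_k(z), \label{eq:comp}
\end{equation}
where the $A_k$ are the rows of a triangular nonnegative integer matrix $A$ with unit diagonal.

We claim that, after such a composition, all exponents in the Taylor series of $f_1,\dots,f_j$ lie in a subspace $V\subset\mathbb Q^M$ of dimension at most $j$. For $j=0$, take $V=\{0\}$. Given the claim for $j$, split $f_{j+1}=g+h$, where $g$ collects the terms with exponents in $V$. Both series converge. If $h=0$, the step is complete.

Otherwise, let $a$ be the lexicographically smallest exponent in $h$, and apply Eq.~(\ref{eq:sub1}) with $\ell>\max_ka_k$. Exponents are transformed by the linear bijection
\[
e_1(b)=b_1,\qquad e_k(b)=b_k+\ell\,e_{k-1}(b).
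\]
Let $b\ne a$ be another exponent in $h$. The entries of $e(b-a)$ vanish before the first index where $b$ and $a$ differ, and the entry at that index is at least $1$. By induction, each later entry is at least $\ell-a_k\ge1$. Hence $z^{e(a)}$ divides every term of $h$. Renaming $e(V)$ and $e(a)$ as $V$ and $a$, we have $h=c_0z^au(z)$ with $c_0\ne0$ and $a\notin V$.

Choose $\xi\perp V$ with $\xi\cdot a=1$, and set $\tilde z_k=z_ku(z)^{\xi_k}$. By the inverse function theorem, the inverse change has the form of Eq.~(\ref{eq:sub2}). Now $\tilde z^b=z^b$ for every exponent $b\in V$, so the series of $f_1,\dots,f_j$ and $g$ are unchanged, while $h=c_0\tilde z^a$. The claim follows with the subspace $V+\mathbb Qa$.

These substitutions cover $U_\sigma$ for large $\sigma$. Indeed, under either of them, a point $x\in U_\sigma$ has a preimage with $x_k^2\le z_k\le x_k^{1/2}$ and $z_M\le2x_M$. For Eq.~(\ref{eq:sub1}) this follows from $x_k\le z_k\le x_k^{1-\ell/\sigma}$, and for Eq.~(\ref{eq:sub2}) from $1/2\le z_k/x_k\le2$. Thus $z\in U_{\sigma/4}$. Iterating, $x$ has a preimage $z$ under Eq.~(\ref{eq:comp}), and $z\to0$ uniformly as $\sigma\to\infty$.

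At the end of the induction $\dim V<M$, so there is an integer vector $v\perp V$ whose entries have greatest common divisor $1$. The scaling $z'_k=s^{v_k}z_k$ fixes every monomial with exponent in $V$, and hence every $f_j$. The image $x'$ of $z'$ under Eq.~(\ref{eq:comp}) satisfies Eq.~(\ref{eq:partner}) with $\kappa=Av$. Since $A$ is invertible modulo $2$, $\kappa$ has an odd entry. This proves Lemma 1.

Now fix $K$ and use the coordinates $x_1=P_1-p$ and $x_k=\Delta_k$ for $k\ge2$. Apply Lemma 1 to the $d$ components of $F$ and the $M-d-1$ coordinates $x_k$ with $k\notin K$. Let $j=\max K$ and $\eta>0$. If $\kappa_j\ne0$, choose $s<0$ with $|s|^{\kappa_j}\le\eta$; otherwise take $s=-1$.

For large $\sigma$, the partner $x'$ defines a vector $P'\in(0,1)^M$ with $F(P')=F(P)$ and $P'_k=P_k$ outside $K$. An odd entry of $\kappa$ reverses the sign of a coordinate, whose index must lie in $K$. Thus machine $1$ is not best in $P'$. The numbers $|x'_k|$ are distinct because $x_k/x_{k+1}\to0$, so $P'\in\Theta$.

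By the choice of $s$, we have $|x'_j-x_j|\le(1+\eta+o(1))x_j$. For $k<j$, we have $(x'_k-x_k)^2/x_k=O(x_k)=o(x_j)$. Since $\kl(a,b)\sim(a-b)^2/[2p(1-p)]$ as $a,b\to p$, it follows that
\begin{equation}
\kl(P_k,P'_k)\le\bigl((1+\eta)^2+o(1)\bigr)\frac{\Delta_k}{\Lambda_j}\qquad(k\in K).
\end{equation}
For small $\eta$ and large $\sigma$, Eq.~(\ref{eq:change}) now gives Eq.~(\ref{eq:subset}). One $\sigma$ serves the finitely many sets $K$. Taking $K=\{2,\dots,d+2\}$ and using $\Lambda_{k+1}/\Lambda_k\to0$ gives Eq.~(\ref{eq:total}). This proves Theorem 1.

To see that Eq.~(\ref{eq:total}) is sharp, disclose the probabilities of the machines labeled $2,\dots,d+1$, and run KL-UCB with their indices replaced by these values. The two single-machine estimates of Ref.~\cite{klucb} are unaffected. In expectation, the index of the best machine is below $\max_iP_i$ in $o(\log T)$ rounds, and an undisclosed inferior machine $k$ is played in at most $(1+o(1))\log T/\kl(P_k,\max_iP_i)$ other rounds. A disclosed inferior machine is played only in rounds of the first kind. The strategy is thus consistent and attains $\sum_{k\ge d+2}\Lambda_k$ whenever $P_1>\dots>P_M$.

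We turn to Theorem 2. Suppose that $F$ determines a number $\theta\in(P_2,P_1)$, and set $\omega=\theta/(1-\theta)$. Then $Q_k/(1+\omega)=Y_k(N_k)$, where $Y_k(n)$ is the reward from the first $n$ plays of machine $k$ minus $\theta n$. An $(n+1)$-th play of machine $k\ge2$ requires $Y_k(n)\ge Y_1(i)$ for some $i\ge0$. With $\rho=\min\{P_1-\theta,\theta-P_2\}$, Hoeffding's inequality gives
\begin{equation}
E(N_k)\le\sum_{n,i\ge0}e^{-2\rho^2(n+i)}<\infty.
\end{equation}
This is the bounded regret described in Refs.~\cite{kan,tt}, so it suffices to construct $\theta$.

In the continuous case, the average of the two largest probabilities serves. In the polynomial case, let $q(t)=\prod_k(t-P_k)$. By Newton's identities, $\gamma_1,\dots,\gamma_{M-1}$ determine $q'$. This derivative is positive on $[P_1,\infty)$ and vanishes somewhere in $(P_2,P_1)$, so its largest root is a valid $\theta$. For $M=2$ this recovers the weight of Kim et al.

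In the smooth case, let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise, and put
\begin{equation}
(F_1,F_2)=\sum_i(1,P_i)\prod_{k\ne i}\chi(P_i-P_k).
\end{equation}
On $\Theta$ only the best machine contributes, so $F_2/F_1=P_1$ and $0<F_1\le\chi(\Delta_2)<\Delta_2$. We may take $\theta=F_2/F_1-F_1$.

Theorem 1 rules out $d=0$, and it rules out $d\le M-2$ in the analytic case. It remains to rule out one symmetric $C^1$ function $F$. Suppose that it is sufficient, and regard the labels as fixed. Among the vectors in $\Theta$ with $P_1=t$, let $I_t$ be the image under $F$ of those with best machine $1$, and $J_t$ the image of those with best machine $2$. Both are continuous images of convex sets, hence intervals. They are disjoint by Eq.~(\ref{eq:change}), so their closures share at most one point.

For every $0<z\le t$, the value $F(t,t,z,t,\dots,t)$ lies in both closures, so it does not depend on $z$. Thus $\partial_3F$ vanishes on the diagonal. By symmetry, all partial derivatives vanish there, and $F(t,\dots,t)$ is a constant, which we may take to be $0$.

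The disjoint intervals $I_t$ and $J_t$ both have $0$ in their closures. Hence the sets of signs in $\{-,0,+\}$ that they contain are disjoint. There are finitely many pairs of sign sets, so two values $a>b$ have the same pair, and then $I_a\cap J_b=\emptyset$. However, $F(a,b,b,\dots,b)=F(b,a,b,\dots,b)$ belongs to both. This contradiction proves Theorem 2.

For the lower bounds of Theorems 3 and 4, we lift one machine above $P_1$ and restore the power sums by moving many others slightly. This resembles equal-weight quadrature, where Bernstein found that degree $d$ requires of order $d^2$ nodes. We borrow the total-variation norm, and later the powers of the Dirichlet kernel, from that subject~\cite{kane,gp}. Here we must also control the information that the displacement gives to the player.

Assign to each inferior machine the angle $\varphi_l\in[0,\pi)$ with $P_l=P_2\cos^2(\varphi_l/2)$. Divide $[0,\pi]$ into $D=10d$ equal arcs, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$.

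\medskip\noindent{\bf Lemma 2.} {\it Suppose that $m$ inferior machines, called helpers, are chosen with angles in the middle third of each arc. Let $k$ be another inferior machine, and let $y\in(P_1,1)$ satisfy $B:=\mathcal T_d(2y/P_2-1)\le m/21$. There is $P'\in\Theta$ with the same $\gamma_1,\dots,\gamma_d$ as $P$ and with $P'_k=y$, which otherwise differs from $P$ only at the helpers $l$, where}
\begin{equation}
\kl(P_l,P'_l)\le(63B/m)^2\,\Delta_l. \label{eq:helper}
\end{equation}

To prove this, associate with each polynomial $W$ of degree at most $d$ the cosine polynomial $G(\varphi)=W(P_2\cos^2(\varphi/2))$. On these functions modulo constants, use the norm $\|G\|=\int_0^\pi|G'|$. We seek new helper angles $\psi$ for which the linear functional
\begin{equation}
\mathcal E_\psi(G)=W(P_k)-W(y)+\sum_l[G(\varphi_l)-G(\psi_l)]
\end{equation}
vanishes. On $[0,P_2]$ we have $|W-W(P_k)|\le\|G\|$. Chebyshev's extremal inequality therefore bounds the dual norm by $\|\mathcal E_\varphi\|\le B$.

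Let $\psi\in\mathbb R^{mD}$ minimize
\begin{equation}
\|\mathcal E_\psi\|+\frac{mD}{7}\|\psi-\varphi\|_\infty. \label{eq:objective}
\end{equation}
A minimizer exists, and comparison with $\varphi$ gives
\begin{equation}
\|\psi-\varphi\|_\infty\le\frac{7B}{mD}\le\frac1{3D}. \label{eq:move}
\end{equation}
Each $\psi_l$ is thus within $\delta=1/(4d)$ of every point of its arc. For any selection of one helper per arc,
\begin{eqnarray*}
\|G\|-\frac\pi D\sum_l|G'(\psi_l)|&\le&\int_0^\pi\!dt\int_{t-\delta}^{t+\delta}|G''|\\
&=&2\delta\int_0^\pi|G''|\ \le\ \frac{\|G\|}2.
\end{eqnarray*}
The equality holds because $|G''|$ is even and periodic. The last step is Bernstein's $L^1$ inequality $\int|G''|\le d\int|G'|$~\cite{zygmund}. Adding $m$ disjoint selections gives $\sum_l|G'(\psi_l)|\ge mD\|G\|/(2\pi)$.

By the Hahn--Banach theorem, there is then a vector $v$ such that $\mathcal E_\psi(G)=\sum_lv_lG'(\psi_l)$ for all $G$ and $\|v\|_\infty\le2\pi\|\mathcal E_\psi\|/(mD)$. Hence $\mathcal E_{\psi+\tau v}=(1-\tau)\mathcal E_\psi+O(\tau^2)$. For small $\tau>0$, this move changes Eq.~(\ref{eq:objective}) by at most
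\[
-\tau(1-2\pi/7)\|\mathcal E_\psi\|+O(\tau^2).
\]
Minimality forces $\mathcal E_\psi=0$.

Set $P'_l=P_2\cos^2(\psi_l/2)$. Since $\sin\varphi_l\ge2/(3D)$, Eq.~(\ref{eq:move}) gives $|\psi_l-\varphi_l|\le\frac12\sin\varphi_l$. In particular $0<P'_l<P_2$, so $P'\in\Theta$. Joint convexity of $\kl$ and the bound $\kl(a,b)\le(a-b)^2/[b(1-b)]$ give
\[
\kl(P_l,P'_l)\le P_2\frac{(\cos\varphi_l-\cos\psi_l)^2}{\sin^2\psi_l}\le9P_2(\psi_l-\varphi_l)^2.
\]
Also, $\Delta_l\ge P_2\sin^2(\varphi_l/2)\ge P_2/(3D)^2$. Together with Eq.~(\ref{eq:move}), these bounds prove Lemma 2.

For the lower bound of Theorem 4, place $m=\lfloor(M-2)/D\rfloor$ machines in each middle third, place any others below $P_2$, and take $k=2$. For large $M$,
\[
\mathcal T_d(2P_1/P_2-1)=\cosh(d\alpha)\le M/\log^2M<m/21.
\]
Lemma 2 applies with $y$ slightly above $P_1$. Since $P'_1=P_1$, Eq.~(\ref{eq:change}) gives the assertion.

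Next, let $P$ be uniform and $d/\sqrt M\to0$. We write $O_p$ for boundedness in probability, and recall that $M(1-P_1)$ and $M\Delta_2$ converge in law to exponential variables. Given the two best machines and their probabilities, the other angles, before sorting, are independent with density $\frac12\sin\varphi$. The middle third of the $i$-th arc from the nearer endpoint has probability at least $i/(3D^2)$.

Put $\mu=(M-2)/(3D^2)$, which tends to infinity, and $m=\lfloor\mu/2\rfloor$. By the Chernoff bound, every middle third contains at least $m$ angles, except with probability at most $2\sum_{i\ge1}e^{-i\mu/8}\to0$. Choose $m$ helpers in each; there are at most $M/60$ in all. With $y=(1+P_1)/2$, we have $B=\cosh(d\,O_p(M^{-1/2}))$. So, with high probability, $B\le2$ and at least $M/3$ non-helpers $k$ have $P_k\le1/2$. For these machines, again with high probability, $\Delta_k\ge1/3$ and
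\[
\kl(P_k,y)\le-\log(1-y)\le2\log M.
\]

Apply Lemma 2 and Eq.~(\ref{eq:change}) to each such $k$. As $T\to\infty$,
\[
2E(N_k)\log M+(126/m)^2R_T\ge(1-o(1))\log T.
\]
The average of these $E(N_k)$ is at most $9R_T/M$. Therefore
\begin{equation}
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\left(\frac{18\log M}{M}+\frac{126^2}{m^2}\right)^{-1}\ge c\Psi,
\end{equation}
which is the lower bound of Theorem 3(a).

For the matching upper bound, we give one strategy for each term of $\Psi$; the choice between them depends only on $M$ and $d$. The first is KL-UCB. With high probability $1-P_1\le M^{-3/4}$, and then the inequality
\[
\kl(P_k,P_1)\ge(1-P_k)\left(\log\frac{1-P_k}{1-P_1}-1\right)
\]
gives $\Lambda_k\le(\frac14\log M-1)^{-1}$ whenever $1-P_k\ge M^{-1/2}$. There are $O_p(\sqrt M)$ other inferior machines. For them we use $\kl(P_2,P_1)\ge\Delta_2^2/[2(1-P_2)]$, which gives
\begin{equation}
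\Lambda_k\le\Lambda_2\le2(1-P_2)/\Delta_2=O_p(1). \label{eq:lambda2}
\end{equation}
Hence $\sum_k\Lambda_k\le CM/\log M$ with high probability.

The second strategy follows the familiar pattern of estimating, testing, and committing~\cite{gl,dongma}. It uses weights $n_k(P)>0$, defined and continuous on the part of $\Theta$ where machine $k$ is inferior. Let $\mathcal A_i$ be the compact set of $P'\in[0,1]^M$ that have the announced power sums and satisfy $P'_i\le\max_{k\ne i}P'_k$.

In epoch $r=1,2,\dots$, put $\lambda=2^r$ and play every machine $r^2$ times, obtaining averages $\tilde P$. If $\tilde P\in\Theta$, let $i$ be its best machine. Play machine $i$ a further $H_i=r\lambda$ times, and every other machine $H_k=\lceil\lambda\min\{n_k(\tilde P),r\}\rceil$ times, obtaining fresh averages $\hat P$. If
\begin{equation}
\sum_kH_k\,\kl(\hat P_k,P'_k)\ge\lambda\quad\mbox{for all }P'\in\mathcal A_i, \label{eq:test}
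\end{equation}
play machine $i$ for $\lceil e^\lambda\rceil$ rounds. In all other cases, run KL-UCB afresh for that many rounds.

Fix any $P\in\Theta$. If $i\ne1$, then $P\in\mathcal A_i$. Given $\tilde P$, there are at most $(r\lambda+1)^M$ values of $\hat P$, each of probability at most $\exp[-\sum_kH_k\kl(\hat P_k,P_k)]$. A wrong commitment therefore has conditional probability at most $(r\lambda+1)^Me^{-\lambda}$ and conditional expected cost $e^{O(r)}$. The sampling and KL-UCB also cost at most $e^{O(r)}$.

By Hoeffding's inequality, $\tilde P$ and $\hat P$ lie in any fixed neighborhood of $P$, except with probability $O(e^{-c'r^2})$ for some $c'>0$. These exceptions thus have finite total cost. Outside them, $i=1$ and an epoch costs $O(\lambda)$. For large $T$, the values of $\lambda$ in the epochs begun by time $T$ sum to at most $4\log T$. The strategy is therefore consistent.

Suppose, in addition, that every $P'\in\mathcal A_1$ with $P'_1=P_1$ satisfies
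\begin{equation}
\sum_{k\ge2}n_k(P)\,\kl(P_k,P'_k)>1. \label{eq:cert}
\end{equation}
Add a term $n_1\kl(P_1,P'_1)$ to the left side. The subsets of $\mathcal A_1$ on which the inequality holds are relatively open, increase with $n_1$, and cover $\mathcal A_1$. Hence one finite $n_1$ works on all of $\mathcal A_1$. By compactness and lower semicontinuity of $\kl$, the inequality survives small changes in the weights and in the first arguments of $\kl$. Thus Eq.~(\ref{eq:test}) holds for large $r$ outside the exceptions. Such an epoch costs at most $2\lambda\sum_{k\ge2}n_k(P)\Delta_k+O(r^2)$, so
\begin{equation}
\limsup_{T\to\infty}\frac{R_T}{\log T}\le8\sum_{k\ge2}n_k(P)\Delta_k. \label{eq:cost}
\end{equation}

To choose the weights, let $\nu=2\lfloor d/8\rfloor+1$, so that $d/8\le\nu\le d$. Define a polynomial $\Phi$ of degree $(\nu-1)/2$ by
\begin{equation}
\Phi\bigl(\cos^2\tfrac\varphi2\bigr)=\frac1\nu\sum_{|j|<\nu/2}\cos j\varphi=\frac{\sin(\nu\varphi/2)}{\nu\sin(\varphi/2)}. \label{eq:kernel}
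\end{equation}
Then $W=\Phi^8$ has degree at most $d$. On $[0,1]$ we have $|\Phi(t)|\le\min\{1,1/(\nu\sqrt{1-t})\}$, and so
\begin{equation}
\int_0^1\Phi^8\,dt\le\frac2{\nu^2},\qquad\int_0^1\Phi^4\sqrt{1-t}\,dt\le\frac3{\nu^3}. \label{eq:integrals}
\end{equation}
With $w_k=\Phi(P_k)^4$ and $S=\sum_{k\ge2}w_k\sqrt{\Delta_k}$, we take
\begin{equation}
n_k=\frac{8w_k^2}{\kl(P_k,P_1)}+\frac{32d^2S\,w_k}{\sqrt{\Delta_k}}+\frac1M. \label{eq:weights}
\end{equation}

Since $\nu\sqrt{1-P_1}\to0$ in probability, Eq.~(\ref{eq:kernel}) shows that $W\ge3/4$ on $[P_1,1]$ with high probability. On this event we check Eq.~(\ref{eq:cert}). Let $P'\in\mathcal A_1$ have $P'_1=P_1$, so that $P'_k\ge P_1$ for some $k\ge2$. If $w_k^2\ge1/4$, the first term of $n_k$ contributes at least $2$.

Otherwise, $W(P'_k)-W(P_k)\ge1/2$. Because $\sum_lW(P_l)$ is conserved, the other inferior machines together lose at least $1/2$. If $a=\cos^2(\varphi/2)$ and $b=\cos^2(\psi/2)$ with angles in $[0,\pi]$, Jensen's inequality gives
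\[
\kl(a,b)\ge-2\log\cos\frac{\varphi-\psi}2\ge\frac{(\varphi-\psi)^2}4.
\]
By Eq.~(\ref{eq:kernel}), $\Phi^4$ is $(d/2)$-Lipschitz in the angle. Using $w^2-w'^2\le2w(w-w')$ and then the Cauchy--Schwarz inequality, we obtain
\begin{eqnarray*}
\frac12&\le&2d\sum_{l\ge2}w_l\sqrt{\kl(P_l,P'_l)}\\
&\le&2d\Bigl(S\sum_{l\ge2}\frac{w_l}{\sqrt{\Delta_l}}\,\kl(P_l,P'_l)\Bigr)^{1/2}.
\end{eqnarray*}
The second terms in Eq.~(\ref{eq:weights}) therefore contribute at least $2$. This establishes Eq.~(\ref{eq:cert}).

The cost of these weights is
\begin{equation}
\sum_{k\ge2}n_k\Delta_k\le8\Lambda_2\sum_kw_k^2+32d^2S^2+1.
\end{equation}
By Eqs.~(\ref{eq:lambda2}) and (\ref{eq:integrals}), the first term is $O_p(M/d^2)$, which is negligible compared with $M^2/d^4$. Moreover, $S\le\sum_{k=1}^Mw_k\sqrt{1-P_k}$. Before sorting, this is a sum of independent terms in $[0,1/\nu]$ with total mean at most $3M/\nu^3$. By Chebyshev's inequality, it exceeds $4M/\nu^3$ with probability at most $3\nu^2/M\to0$. Thus Eq.~(\ref{eq:cost}) is at most $CM^2/d^4$ with high probability, which proves Theorem 3(a).

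Finally, let us consider when the power sums give bounded regret. Suppose that a polynomial $W$ of degree at most $d$ is nonnegative on $[0,1]$, is nondecreasing on $[P_2,1]$, and satisfies
\begin{equation}
W(P_1)>\sum_{k\ge2}W(P_k). \label{eq:dominate}
\end{equation}
Then $2W(P_1-\epsilon)>\sum_kW(P_k)$ for small $\epsilon>0$. No vector in the level set can have two entries above $P_1-\epsilon$, so UCB-S has bounded regret at $P$.

For Theorem 4, take $W(t)=1+\mathcal T_d(2t/P_2-1)$. It lies between $0$ and $2$ on $[0,P_2]$, while $W(P_1)>e^{d\alpha}/2\ge2M$. This gives Eq.~(\ref{eq:dominate}) and completes that theorem.

For Theorem 3(b), take $W(t)=\Phi(t/P_2)^8$. Given $P_1$ and $P_2$, the right side of Eq.~(\ref{eq:dominate}) has mean at most $1+2M/\nu^2$, which is bounded. Beyond $t=P_2$, the cosines in Eq.~(\ref{eq:kernel}) become hyperbolic cosines. Hence $W$ is nondecreasing there and, with $\alpha$ as in Theorem 4,
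\[
\Phi(P_1/P_2)=\frac1\nu\sum_{|j|<\nu/2}\cosh j\alpha\ge1+\frac{(\nu^2-1)\alpha^2}{24}.
\]
Since $\sinh^2(\alpha/2)=\Delta_2/P_2$ and $\nu/\sqrt M\to\infty$, this tends to infinity in probability. Thus Eq.~(\ref{eq:dominate}) holds with high probability, which completes Theorem 3.

In this Letter, we determined how much analytic prior knowledge bounded regret requires in the Bernoulli MBP. The known sum used by two-machine TOW dynamics is the first case of a general rule: $M-1$ analytic quantities are needed to cover every instance, and TOW dynamics needs no more. For uniformly random machines, power sums leave the order of the optimal logarithmic regret unchanged up to degree $M^{1/4}$, and they remove the logarithm at the scale $M^{1/2}$. We have not determined the behavior when $d/\sqrt M$ tends to a positive constant.

\end{document}
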